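\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{A Short Proof of the Three-Block Linear Programming Bound for
Locally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Xiong bounded the size of a $q$-ary code with all-symbol
$(r,\delta)$-locality, linear or not, by the optimum of a three-block linear
program.  We give a short proof of their bound.  A real sum of squares shows
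that one polynomial attached to the code has nonnegative coefficients.  The
Krawtchouk and collision inequalities of the program are two substitutions
into this polynomial, and the remaining constraints are direct counts.  The
proof uses neither characters nor the Singleton bound, and it holds over any
alphabet with $q\ge2$ symbols.  We also show that the collision inequalities
are redundant in the program, shorten its comparison with three coarser
programs, and verify by hand the seven exact maximum code sizes that Kang and
Xiong obtained from computed certificates.
\end{abstract}

\begin{IEEEkeywords}
Locally recoverable codes, linear programming bounds, Krawtchouk polynomials,
sums of squares, Delsarte method.
\end{IEEEkeywords}

\section{Introduction}

In a locally recoverable code (LRC), every coordinate belongs to a small set
of coordinates, called its recovery view, within which erasures can be
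corrected \cite{gopalan,prakash}.  Delsarte's linear program (LP)
\cite{delsarte} has been adapted to LRCs with disjoint repair groups
\cite{agarwal}, to linear LRCs \cite{gjr}, and, through local moments, to
arbitrary LRCs \cite{lwx}.

Kang and Xiong \cite{kx} split the distance between two codewords into its
parts on a coordinate, on the rest of that coordinate's view, and outside the
view.  Their main theorem \cite[Theorem~III.5]{kx} states that a code over
$\F_q$ with length $n$, minimum distance at least $d$, and all-symbol
$(r,\delta)$-locality, where $d\ge\delta\ge2$, satisfies
\[
 |\C|\le U_{\mathrm{3blk}}(q,n,d,r,\delta).
\]
The right-hand side is the optimum of the LP in Definition~\ref{def:lp}.

That LP has two families of inequalities that need proof, and \cite{kx} gives
them separate arguments.  The Krawtchouk inequalities are obtained by
expanding squared character sums, factoring over the blocks, and evaluating
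each factor by counting supports.  The collision inequalities are obtained by
applying the Singleton bound to a local projection and the Cauchy--Schwarz
inequality to its fibres.  The same two arguments are used in \cite{lwx} and
in the later multi-view extension \cite{multiview}.  We replace both by the
fact that a single polynomial has nonnegative coefficients.

This paper does the following.
\begin{enumerate}[label=(\roman*)]
\item It proves the three-block bound for every alphabet size $q\ge2$, with no
assumption of linearity and with views that may overlap and differ in length.
The whole argument consists of the proofs of Lemma~\ref{lem:positive} and
Theorem~\ref{thm:main}, and it quotes no outside result.

\item It shows that deleting the collision inequalities leaves the feasible
region unchanged.  It also rederives from polynomial identities the
comparisons in \cite{kx} with the outside-distance, Li--Wei--Xiong (LWX), and
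Delsarte programs.

\item It obtains the seven exact code sizes of \cite[Theorem~V.1]{kx} by
shortening on one view, without solving an LP.
\end{enumerate}
We do not recompute the LP optima tabulated in \cite{kx}, and we do not
reprove the five further linear dimensions deduced there from that table.

The ingredients are classical.  The kernel in Lemma~\ref{lem:positive} is a
multiple of the nontrivial primitive idempotent of the one-coordinate Hamming
scheme, and the positivity of its tensor products is part of Delsarte's
theory, over any alphabet \cite{delsarte}.  It is likewise known that
Delsarte's inequalities imply the Singleton bound \cite{delsarte,ms}.  Simonis
\cite{simonis} treated coordinate partitions, and Simonis and de Vroedt
\cite{sdv} gave a different elementary proof of the ordinary Delsarte
inequalities.  Our contribution is the observation that one positivity
statement, kept in $n$ variables, supplies both families of inequalities, with
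no character sum to evaluate.  The LP and the count behind its centered
identities are due to Kang and Xiong.

Section~\ref{sec:positive} contains the lemma and Section~\ref{sec:lp} the
proof of the bound.  Sections~\ref{sec:projections} and~\ref{sec:exact} treat
(ii) and (iii), and are not needed for (i).

\section{Locality and coefficient positivity}
\label{sec:positive}

Fix integers $q\ge2$, $r\ge1$, $d\ge\delta\ge2$, and $n\ge\delta$, and put
$R_0=\min\{n,r+\delta-1\}$.  Let $Q$ be a set of $q$ symbols and let
$\C\subseteq Q^n$ be a code with $M\ge1$ words.  For
$E\subseteq[n]=\{1,\dots,n\}$, let $d_E(x,y)$ count the coordinates in $E$ at
which $x$ and $y$ differ.

\begin{definition}[locality]
The code $\C$ has \emph{all-symbol $(r,\delta)$-locality} if each $i\in[n]$
lies in a set $T_i$ of size $t_i\le r+\delta-1$ such that the projection of
$\C$ to $T_i$ has at least two words and minimum distance at least $\delta$.
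\end{definition}

For such a code we fix these views, so that $\delta\le t_i\le R_0$, and we
write $S_i=T_i\setminus\{i\}$ and $O_i=[n]\setminus T_i$.

The Krawtchouk numbers $K_w(j;m)$ are the coefficients of
\begin{equation}
 g_{m,j}(z)=\bigl(1+(q-1)z\bigr)^{m-j}(1-z)^j=\sum_{w=0}^m K_w(j;m)z^w .
\label{eq:g}
\end{equation}
By the binomial theorem, this agrees with the explicit formula used in
\cite{kx}.  For $\xi,\xi'\in Q$ put $\kappa(\xi,\xi')=q\1_{\{\xi=\xi'\}}-1$,
and define
\begin{equation}
 P(z_1,\dots,z_n)=\frac1M\sum_{x,y\in\C}\ \prod_{u=1}^n
 \bigl(1+\kappa(x_u,y_u)z_u\bigr).
\label{eq:P}
\end{equation}
The $u$th factor is $1+(q-1)z_u$ if $x_u=y_u$, and $1-z_u$ otherwise.

\begin{lemma}[coefficient positivity]
\label{lem:positive}
The polynomial $P$ has nonnegative coefficients and constant term $M$.
\end{lemma}

\begin{proof}
The constant term is $M^2/M$.  For $\xi,\xi'\in Q$,
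\[
 \sum_{\zeta\in Q}\kappa(\xi,\zeta)\kappa(\xi',\zeta)
 =q^2\1_{\{\xi=\xi'\}}-q-q+q=q\,\kappa(\xi,\xi').
\]
Applying this at each coordinate of a set $W\subseteq[n]$, we find that the
coefficient of $\prod_{u\in W}z_u$ is
\[
 \frac1M\sum_{x,y\in\C}\prod_{u\in W}\kappa(x_u,y_u)
 =\frac1{Mq^{|W|}}\sum_{\zeta\in Q^W}
 \Bigl(\sum_{x\in\C}\prod_{u\in W}\kappa(x_u,\zeta_u)\Bigr)^2\ge0.
 \qedhere
\]
\end{proof}

\section{The three-block LP and its validity}
\label{sec:lp}

The variables are $A_\ell$ for $0\le\ell\le n$ and $Y_{t,a,c,b}$ for
\[
 \delta\le t\le R_0,\qquad 0\le a<t,\qquad 0\le c\le n-t,\qquad b\in\{0,1\}.
\]
All sums are restricted to these ranges.  Define linear forms $F_{t,p,s,e}$ in
$Y$ by
\begin{equation}
 \Phi_t(\alpha,\beta,\gamma)
 =\sum_{a,c,b}Y_{t,a,c,b}\,g_{t-1,a}(\alpha)\,g_{n-t,c}(\beta)\,g_{1,b}(\gamma)
 =\sum_{p,s,e}F_{t,p,s,e}\,\alpha^p\beta^s\gamma^e .
\label{eq:Phi}
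\end{equation}
Thus $F_{t,p,s,e}=\sum_{a,c,b}Y_{t,a,c,b}K_p(a;t-1)K_s(c;n-t)K_e(b;1)$.

\begin{definition}[three-block LP {\cite[Definition~III.4]{kx}}]
\label{def:lp}
Let $U_{\mathrm{3blk}}(q,n,d,r,\delta)$ be the maximum of $\sum_\ell A_\ell$
under the following constraints.
\begin{enumerate}[label=(L\arabic*),leftmargin=3em,itemsep=3pt]
\item \textbf{Global distance:} $A_0=1$, all $A_\ell\ge0$, and $A_\ell=0$ for
$1\le\ell<d$.
\item \textbf{Centered identities:} for every $\ell$,
\[
 \sum_t\sum_{a+c=\ell}Y_{t,a,c,0}=\frac{n-\ell}{n}A_\ell,\qquad
 \sum_t\sum_{a+c+1=\ell}Y_{t,a,c,1}=\frac{\ell}{n}A_\ell .
\]
\item \textbf{Local distance:} all $Y_{t,a,c,b}\ge0$, and $Y_{t,a,c,b}=0$ when
$1\le a+b<\delta$.
\item \textbf{Collision inequalities:} for every $t$,
\[
 \sum_{a,c,b}Y_{t,a,c,b}\le q^{t-\delta+1}\sum_cY_{t,0,c,0}.
\]
\item \textbf{Krawtchouk inequalities:} all $F_{t,p,s,e}\ge0$.
\end{enumerate}
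\end{definition}

\begin{theorem}[the three-block bound]
\label{thm:main}
If $\C\subseteq Q^n$ has minimum distance at least $d$ and all-symbol
$(r,\delta)$-locality, then
\[
 |\C|\le U_{\mathrm{3blk}}(q,n,d,r,\delta).
\]
\end{theorem}

\begin{proof}
Let $MA_\ell$ be the number of pairs $(x,y)\in\C^2$ at distance $\ell$.  Let
$nMY_{t,a,c,b}$ be the number of triples $(x,y,i)\in\C^2\times[n]$ with
\[
 \bigl(t_i,\ d_{S_i}(x,y),\ d_{O_i}(x,y),\ d_{\{i\}}(x,y)\bigr)=(t,a,c,b).
\]
Then $\sum_\ell A_\ell=M$, so it suffices to check feasibility.  Constraints
(L1) and (L3) restate the two distance hypotheses.  Constraint (L2) holds
because a pair at distance $\ell$ has $b=1$ for exactly $\ell$ of the $n$
choices of $i$.  For the other two, fix $i$ with $t_i=t$.

\emph{First substitution.}  In $P$, set $z_u=\alpha$ on $S_i$, $z_u=\beta$ on
$O_i$, and $z_i=\gamma$.  The product in \eqref{eq:P} becomes
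$g_{t-1,a}(\alpha)g_{n-t,c}(\beta)g_{1,b}(\gamma)$.  Summing over all $i$ with
$t_i=t$ therefore gives $n\Phi_t$.  By Lemma~\ref{lem:positive} its
coefficients are nonnegative, which is (L5).

\emph{Second substitution.}  In $P$, set $z_u=1$ on any $t-\delta+1$
coordinates of $T_i$, and $z_u=0$ elsewhere.  The product in \eqref{eq:P} is
$q^{t-\delta+1}$ if $x$ and $y$ agree on those coordinates, and $0$ otherwise.
Only $\delta-1$ coordinates of $T_i$ are left out, so by locality this
agreement is equivalent to $a=b=0$.  By Lemma~\ref{lem:positive} the value of
$P$ is at least its constant term $M$.  Hence
\[
 q^{t-\delta+1}\,\bigl|\{(x,y)\in\C^2:a=b=0\}\bigr|\ge M^2=|\C^2|.
\]
Summing over all $i$ with $t_i=t$ and dividing by $nM$ gives (L4).
\end{proof}

\section{Spectral identities and coarser programs}
\label{sec:projections}

In this section $A$ and $Y$ are arrays of numbers that need not come from a
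code.  Put
\[
 B(z)=\sum_\ell A_\ell\,g_{n,\ell}(z)=\sum_wB_wz^w .
\]
The next identity contains both Theorem~IV.1 and Proposition~IV.2 of
\cite{kx}.

\begin{proposition}[spectral decomposition]
\label{prop:spectral}
If (L2) holds, then
\begin{equation}
 \sum_t\Phi_t(z,z,\gamma)=B(z)+\frac{\gamma-z}{n}B'(z).
\label{eq:spectral}
\end{equation}
Consequently $B_w=\sum_t\sum_{p+s+e=w}F_{t,p,s,e}$, and
\begin{equation}
 \sum_t\sum_{p+s=w-1}F_{t,p,s,1}=\frac wnB_w,\qquad
 \sum_t\sum_{p+s=w}F_{t,p,s,0}=\frac{n-w}{n}B_w .
\label{eq:sectors}
\end{equation}
\end{proposition}

\begin{proof}
Each $g_{n,\ell}(z)$ is a product of $n$ linear factors.  By (L2), the left
side of \eqref{eq:spectral} arises from $B(z)$ by changing $z$ to $\gamma$ in
one factor of each product and averaging over the $n$ choices.  A linear
factor $f$ satisfies $f(\gamma)=f(z)+(\gamma-z)f'(z)$, so the product rule
gives \eqref{eq:spectral}.  The consequences follow by setting $\gamma=z$ and
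by reading off the coefficients of $\gamma z^{w-1}$ and $z^w$.
\end{proof}

\subsection{Redundancy of the collision inequalities}

Write $X_{t,a,b}=\sum_cY_{t,a,c,b}$.  Since $K_0=1$, the forms
\[
 R_{t,p}=F_{t,p,0,0},\qquad \Theta_{t,w}=F_{t,w-1,0,1},\qquad
 m_t=R_{t,0}=\sum_{a,b}X_{t,a,b}
\]
depend on $X$ alone.  We take them to be zero outside $0\le p<t$ and
$1\le w\le t$.

\begin{lemma}[local congruences]
\label{lem:local}
Suppose that $X_{t,a,b}=0$ whenever $1\le a+b<\delta$.  Then, as polynomials
in $\eta$ modulo $\eta^{\delta-1}$,
\begin{align}
 \sum_pR_{t,p}(1+\eta)^{t-1-p}&\equiv X_{t,0,0}\,(q+\eta)^{t-1},
\label{eq:Rcong}\\
 \sum_w\Theta_{t,w}(1+\eta)^{w-1}&\equiv
 (q-1)X_{t,0,0}\bigl(q+(q-1)\eta\bigr)^{t-1}.
\label{eq:Tcong}
\end{align}
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:g} at $1/(1+\eta)$ and at $1+\eta$.  The two left sides
become
\[
 \sum_{a,b}X_{t,a,b}(q+\eta)^{t-1-a}\eta^a
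 \qquad\text{and}\qquad
 \sum_{a,b}X_{t,a,b}K_1(b;1)\bigl(q+(q-1)\eta\bigr)^{t-1-a}(-\eta)^a .
\]
Every nonzero term with $(a,b)\ne(0,0)$ has $a\ge\delta-1$.
\end{proof}

Congruence \eqref{eq:Tcong} is the generating form of the moment identities in
\cite[Theorem~3]{lwx} and \cite[Lemma~IV.4]{kx}, which are also derived there
from \eqref{eq:g}.  Congruence \eqref{eq:Rcong} has the following consequence.

\begin{corollary}[redundancy]
Constraints (L3) and (L5) imply (L4).
\end{corollary}

\begin{proof}
The coefficient of $\eta^{\delta-2}$ in \eqref{eq:Rcong} gives
\[
 \binom{t-1}{\delta-2}q^{t-\delta+1}X_{t,0,0}
 =\sum_p\binom{t-1-p}{\delta-2}R_{t,p}\ge\binom{t-1}{\delta-2}m_t,
\]
where we kept only the term $p=0$.  The binomial coefficient is positive
because $t\ge\delta$.
\end{proof}

\subsection{The outside-distance, LWX, and Delsarte programs}

We recall the three coarser programs as they are normalized in \cite{kx}.
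Each maximizes $\sum_\ell A_\ell$.  The Delsarte LP imposes (L1) and
$B_w\ge0$ for all $w$.

The outside-distance LP adds to the Delsarte LP nonnegative variables
$X_{t,a,b}$ with
\begin{gather}
 \sum_tm_t=\sum_\ell A_\ell,\qquad
 \sum_{t,a}X_{t,a,1}=\frac1n\sum_\ell\ell A_\ell,\qquad
 \sum_tX_{t,0,0}\ge1,
\label{eq:out1}\\
 X_{t,a,b}=0\ \ (1\le a+b<\delta),\qquad m_t\le q^{t-\delta+1}X_{t,0,0},
 \qquad R_{t,p}\ge0,\qquad\Theta_{t,w}\ge0,
\label{eq:out2}\\
 \sum_t\Theta_{t,w}\le\frac wnB_w\ \ (1\le w\le n),\qquad
 \sum_tR_{t,w}\le\frac{n-w}nB_w\ \ (1\le w<n).
\label{eq:out3}
\end{gather}
The LWX LP adds to the Delsarte LP nonnegative variables $v_w$
($1\le w\le R_0$) and $Z_t$ ($\delta\le t\le R_0$) with
\begin{gather}
 \sum_w\binom{w-1}{m}v_w=(1-q^{-1})^m\sum_t\binom{t-1}{m}Z_t
 \qquad(0\le m\le\delta-2),
\label{eq:lwx1}\\
 v_w\le\frac wnB_w\ \ (1\le w\le R_0),\qquad
 \sum_wv_w\ge(1-q^{-1})q^{\delta-1}\sum_\ell A_\ell .
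\label{eq:lwx2}
\end{gather}
In both \eqref{eq:out3} and \eqref{eq:lwx2}, the first inequality is required
to be an equality when $w=1$.

\begin{proposition}[hierarchy {\cite[Proposition~IV.5]{kx}}]
The optima satisfy
$U_{\mathrm{3blk}}\le U_{\mathrm{out}}\le U_{\mathrm{LWX}}\le U_{\mathrm{Del}}$.
\end{proposition}

\begin{proof}
Take a feasible point of the three-block LP.  Proposition~\ref{prop:spectral}
and (L5) give $B_w\ge0$.  Constraints (L1)--(L3) give \eqref{eq:out1}, using
$\sum_tY_{t,0,0,0}=A_0$, and (L3)--(L5) give \eqref{eq:out2}.  Dropping the
terms with $s>0$ from \eqref{eq:sectors} gives \eqref{eq:out3}; the first sum
has no such terms when $w=1$.

Next take a feasible point of the outside-distance LP, and set
$v_w=\sum_t\Theta_{t,w}$ and $Z_t=(1-q^{-1})q^tX_{t,0,0}$.  The coefficient of
$\eta^m$ in \eqref{eq:Tcong}, summed over $t$, is \eqref{eq:lwx1}.  The case
$m=0$ and the inequalities $m_t\le q^{t-\delta+1}X_{t,0,0}$ give the second
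part of \eqref{eq:lwx2}, and \eqref{eq:out3} gives the first.

Finally, the LWX LP includes the Delsarte constraints.
\end{proof}

\begin{remark}
A code with at least two words and minimum distance $d\ge2$ has
$(n,2)$-locality, with $T_i=[n]$.  Theorem~\ref{thm:main} and the hierarchy
therefore imply Delsarte's bound.  The one lemma in our proof is already what
that special case uses.
\end{remark}

\section{Exact code sizes without certificates}
\label{sec:exact}

Let $M_{\max}(q,n,d,r,\delta)$ be the largest size of a code satisfying the
hypotheses of Theorem~\ref{thm:main}.  Let $N_q(m,h)$ be the largest size of a
$q$-ary code of length $m$ whose distinct words are at distance at least $h$.
We use the following standard facts \cite{ms}:
\begin{itemize}
\item the Singleton bound $N_q(m,h)\le q^{\max\{0,m-h+1\}}$;
\item the parity-extension identity $N_2(m,3)=N_2(m+1,4)$;
\item the Plotkin bound $N_2(m,4)\le2\lfloor4/(8-m)\rfloor$ for $4\le m\le7$.
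\end{itemize}

\begin{theorem}[exact sizes]
\label{thm:exact}
We have $M_{\max}(2,9,4,4,3)=8$ and
\begin{align*}
 M_{\max}(q,3,2,1,2)&=q,& M_{\max}(q,5,2,2,2)&=q^3
 &&\text{for all }q\ge2,\\
 M_{\max}(q,8,3,2,3)&=q^4,& M_{\max}(q,8,5,2,3)&=q^2
 &&\text{for all prime powers }q\ge3.
\end{align*}
These include the seven values in \cite[Theorem~V.1]{kx}.
\end{theorem}

\begin{proof}
Project the code to one view, of length $t$.  The image has minimum distance
at least $\delta$.  Each fibre, with the view deleted, is a code of length
$n-t$ whose distinct words are at distance at least $d$.  Hence
\begin{equation}
 M\le N_q(t,\delta)\,N_q(n-t,d).
\label{eq:short}
\end{equation}
The Singleton bound and $t\le r+\delta-1$ now give
$\log_qM\le\max\{r,\,n-d-\delta+2\}$.  For the four families, in the order
listed, this maximum is $1,3,4,2$.  For $(2,9,4,4,3)$ we have
$t\in\{3,4,5,6\}$.  The other two facts bound the right side of
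\eqref{eq:short} by $2\cdot4$, $2\cdot2$, $4\cdot2$, and $8\cdot1$,
respectively, so $M\le8$.

For the lower bounds we use the constructions of \cite{kx}.  The length-three
repetition code, with views of size two, has $q$ words.  The direct sum of the
zero-sum code of length three over $\mathbb Z/q\mathbb Z$ and the repetition
code of length two has $q^3$ words; its views are the supports of the two
summands.  For a prime power $q\ge3$, let $D$ be a $[4,2,3]$ code over $\F_q$,
such as a possibly extended Reed--Solomon code.  The codes $D\oplus D$ and
$\{(x,x):x\in D\}$, with their two halves as views, have sizes $q^4$ and $q^2$
and minimum distances $3$ and $6$.  Finally, duplicate two columns of the
binary $[7,3,4]$ simplex code.  Every coordinate of the resulting code lies in
a set of six coordinates carrying distinct simplex columns, and the projection
to such a set has minimum distance three.
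\end{proof}

Inequality \eqref{eq:short} is one step of the shortening method of Cadambe
and Mazumdar \cite{cm}.  The upper bounds for the four families also follow
from the nonlinear shortening bound of \cite[Theorem~1]{lwx}.

\section{Conclusion}

Apart from direct counts, the three-block bound needs only the nonnegativity
of the coefficients of $P$.  Identifying the variables within each block gives
the Krawtchouk inequalities, and comparing one value of $P$ with its constant
term gives the collision inequalities.  The latter already follow from the
other constraints of the LP, so they may be omitted when it is solved.

\begin{thebibliography}{99}

\bibitem{gopalan}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of
codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11,
pp.~6925--6934, 2012.

\bibitem{prakash}
N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear codes
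with a local-error-correction property,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2012, pp.~2776--2780.

\bibitem{delsarte}
P.~Delsarte, ``An algebraic approach to the association schemes of coding
theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{agarwal}
A.~Agarwal, A.~Barg, S.~Hu, A.~Mazumdar, and I.~Tamo, ``Combinatorial
alphabet-dependent bounds for locally recoverable codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~64, no.~5, pp.~3481--3492, 2018.

\bibitem{gjr}
A.~Gruica, B.~Jany, and A.~Ravagnani, ``LRCs: Duality, LP bounds, and field
size,'' \emph{Des. Codes Cryptogr.}, vol.~94, art.~100, 2026.

\bibitem{lwx}
S.~Li, H.~Wei, and M.~Xiong, ``Moment-based linear programming bounds for
locally recoverable codes,'' arXiv:2608.05758, 2026.

\bibitem{kx}
M.-H. Kang and M.~Xiong, ``Linear programming bounds for locally recovery
codes II,'' arXiv:2609.16044, 2026.

\bibitem{multiview}
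M.-H. Kang, M.~Xiong, Y.~H. Hsieh, and P.-W. Lai, ``Multi-view block distance
distributions and linear programming bounds for locally recoverable codes with
availability,'' arXiv:2609.39230, 2026.

\bibitem{ms}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting
Codes}. Amsterdam: North-Holland, 1977.

\bibitem{simonis}
J.~Simonis, ``MacWilliams identities and coordinate partitions,'' \emph{Linear
Algebra Appl.}, vol.~216, pp.~81--91, 1995.

\bibitem{sdv}
J.~Simonis and C.~de~Vroedt, ``A simple proof of the Delsarte inequalities,''
\emph{Des. Codes Cryptogr.}, vol.~1, pp.~77--82, 1991.

\bibitem{cm}
V.~R. Cadambe and A.~Mazumdar, ``Bounds on the size of locally recoverable
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~5787--5794,
2015.

\end{thebibliography}

\end{document}
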